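# Sharp Convergence Exponents for Continuous-depth Graph Neural Networks on Rough Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Kulick and Tang proved that Graph Neural Differential Equations (GNDEs) sampled from a $\{0,1\}$-valued graphon converge with exponent $1-b/2$, where $b$ is the box-counting dimension of the boundary of its support. Their experiments suggested that this exponent is pessimistic. We determine how far it can be improved. In the worst case, no choice of graphs improves it. The worst case is exceptional, however. For every such graphon and almost every rescaling of its interaction range, their graphs attain the exponent $\frac34(2-b)$, and other deterministic simple graphs attain $(3-b)/2$. Both exponents are optimal, the second among all graphs. The same gain of half a power holds for Hölder graphons and for arbitrary measurable graphons. For the original graphs we also find the sharp bound on the Hausdorff dimension of the exceptional ranges, and the exact exponents of the Koch snowflake, hexaflake and Sierpiński carpet graphons.

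## 1 Introduction

A GNDE evolves node features along a vector field given by a graph neural network (Poli et al., 2019). Its parameters do not depend on the number of nodes, so it can be trained on a small graph and run on a large one. When both graphs come from one graphon, the error of this transfer is governed by the rate at which GNDE trajectories approach their infinite-node limit.

Yan, Kulick and Tang (2025), henceforth YKT, proved two such rates. The first is $n^{-\alpha}$ for $\alpha$-Hölder graphons. The second is $n^{-(1-b/2)+\epsilon}$ for $\{0,1\}$-valued graphons whose support has a boundary of upper box-counting dimension $b$. The second exponent goes back to Medvedev (2014), and it vanishes as $b\to2$. YKT observed faster convergence on their binary test graphons, and they suggested that a more complex boundary means slower convergence.

**Question (Optimality of the box-counting rate).** *What is the best exponent that the boundary dimension guarantees, for the graphs of YKT and for arbitrary graphs? How often does the worst case occur?*

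To make the second part precise, we compress a graphon $W$ toward the diagonal by a factor $\lambda\in[1/2,1]$. This rescales the distances over which nodes interact and preserves the boundary dimension. We call $\lambda$ the *range*.

**Overview of the results.**

- **A gain of half a power.** For almost every range, suitable simple graphs attain the exponent $(3-b)/2$, which exceeds $1/2$ however rough the boundary is. They attain $\min\{\alpha+\frac12,1\}$ for Hölder graphons and $1/2$ for arbitrary graphons (Theorem 2).
- **A faster rate on the original graphs.** The graphs of YKT attain $\frac34(2-b)$ outside a set of ranges of Hausdorff dimension at most $1/3$ (Theorem 3).
- **Matching lower bounds.** None of these exponents can be raised, and neither can the worst-case exponent $1-b/2$. The dimension $1/3$ is also sharp (Theorems 4 and 5).
- **Exact exponents for the test graphons.** For the Koch snowflake and the hexaflake, the true exponent is twice the known bound. The snowflake converges faster than a block graphon with a straight boundary (Theorem 6).

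| Graphon | Graphs | Known exponent | Optimal exponent, almost every range |
|---|---|---|---|
| Boundary dimension $b$ | those of YKT | $1-b/2$ | $\frac34(2-b)$ |
| Boundary dimension $b$ | best possible | $1-b/2$ | $(3-b)/2$ |
| $\alpha$-Hölder | best possible | $\alpha$ | $\min\{\alpha+\frac12,1\}$ |
| Measurable | best possible | none | $1/2$ |

*Table 1: Trajectory-wise convergence exponents guaranteed over each class.*

### 1.1 Novelty and relation to earlier work

The deterministic rates of Medvedev (2014, 2026), Kaliuzhnyi-Verbovetskyi and Medvedev (2022) and YKT come from the error of approximating the kernel by a step function. Yan, Wang and Tang (2026) treat sparse random graphs and obtain a Monte Carlo rate. I know of no earlier matching lower bound for the box-counting rate, and of no almost-everywhere improvement of it.

Our starting point is that the dynamics see the kernel only through integrals along its rows. These integrals are projections, and changing the range changes the direction of projection.

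The tools from projection theory are classical. The proof of Theorem 2 adapts the Fourier averaging of Kaufman (1968), Falconer (1982) and Peres and Schlag (2000), which grew out of Marstrand (1954). Because the hidden features depend nonlinearly on the range, we need an operator version of that argument. The main inequality behind Theorem 3 is a form of Oberlin's (2012) restricted Radon transform estimate, and our fan construction refines his test sets. Theorem 6 uses Shmerkin (2019) and Lombardini (2019). The contribution here is the sharp rates for the dynamics and the graphons that attain them.

## 2 Notation and Preliminary Concepts

Let $I=[0,1]$ and $I_i=[\frac{i-1}n,\frac in)$. The squares $I_i\times I_j$ are *cells*. The operator $P_n$ averages a function over each $I_i$. We write $|S|$ for Lebesgue measure, $\chi_S$ for the indicator of $S$, and $S^\delta$ for its closed $\delta$-neighborhood. Constants in $\lesssim$ and $O(\cdot)$ never depend on $n$ or on the scale under consideration.

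**Function spaces.** Trajectories are measured in the norm $\|X\|:=\sup_{t\le T}\|X(\cdot,t)\|_{L^2(I;\mathbb R^F)}$. For $0<r<1$, the Sobolev space $H^r(I)$ has squared norm $\|f\|_2^2+[f]_r^2$, where
$$[f]_r^2:=\iint_{I^2}\frac{|f(u)-f(v)|^2}{|u-v|^{1+2r}}\,du\,dv .$$
On $\mathbb R^d$ we also use the equivalent Fourier norm, with $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$ and $H^0=L^2$. If $f\in L^2(\mathbb R^d)$ and $\|f(\cdot+h)-f\|_2\lesssim|h|^r$, then $f\in H^s$ for all $s<r$.

**Graphons.** A graphon is a symmetric Borel function $W:I^2\to I$, extended by zero to $\mathbb R^2$. Its operator is $T_Wf(u)=\int W(u,v)f(v)\,dv$, and its degree function is $d_W=T_W1$. For $b\in[1,2)$, let $\mathcal B_b$ be the class of $\{0,1\}$-valued graphons for which $W^+=\{W=1\}$ satisfies $\overline{\dim}_B\,\partial W^+\le b$. Equivalently, $|(\partial W^+)^\delta|\le\delta^{2-b-o(1)}$.

### 2.1 Graph and graphon neural differential equations

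As in YKT, the Graphon-NDE is
$$\partial_tX(\cdot,t)=X^{(L,t)},\qquad X(\cdot,0)=Z,\tag{1}$$
where $X^{(0,t)}=X(\cdot,t)$ and
$$X_f^{(\ell,t)}=\sigma\Big(\sum_{g=1}^F\sum_{k=0}^{K-1}h_{fgk}^{(\ell,t)}\,T_W^kX_g^{(\ell-1,t)}\Big).$$
A *model* is a choice of $F,K,L,T,h,\sigma,Z$ satisfying the following assumptions.

- **AS0.** Each filter coefficient is continuous in $t\in[0,T]$.
- **AS1.** The activation $\sigma$ is Lipschitz and vanishes at $0$.
- **AS2.** The initial feature function $Z$ is Lipschitz.

Equation (1) then has a unique bounded solution (YKT, Theorem 3).

A graph with adjacency matrix $A\in I^{n\times n}$ induces the graphon $W_n$ equal to $A_{ij}$ on $I_i\times I_j$. The GNDE with shift operator $A/n$ is equation (1) with $(W,Z)$ replaced by $(W_n,P_nZ)$. We denote its solution by $X_n$.

All our lower bounds use a single *degree model*. It has $F=K=2$, $L=T=1$, ReLU activation and $Z=(1,0)$, and its only nonzero coefficient is $h_{211}=1$. Its solution is
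$$X(u,t)=(1,\;t\,d_W(u)).\tag{2}$$

### 2.2 Graph sequences and their exponents

The *outer graph* of a $\{0,1\}$-valued graphon has $A_{ij}=1$ if $I_i\times I_j$ meets $W^+$, and $A_{ij}=0$ otherwise. These are the unweighted graphs of YKT.

Let $\overline W_{ij}$ be the mean of $W$ on $I_i\times I_j$. We call a graph *balanced* for $W$ if
$$\Big|\sum_{j\le k}(A_{ij}-\overline W_{ij})\Big|\le3\qquad\text{for all }i,k.\tag{3}$$
Every graphon has a simple unweighted balanced graph of every size (Lemma 8).

We use three exponents.

- $\rho_{\rm out}(W)$ is the supremum of all $r$ such that $\|X_n-X\|=O(n^{-r})$ for every model on the outer graphs.
- $\rho_{\rm bal}(W)$ is defined in the same way, with the bound required for every balanced sequence.
- $\rho_*(W)$ is the supremum of all $r$ such that $\|X-P_nX\|=O(n^{-r})$ for every model.

The output of any $n$-node system is constant on each $I_i$, so its error is at least $\|X-P_nX\|$. Thus $\rho_*$ limits every graph sequence, under every ordering of the nodes and even after retraining. In particular, $\rho_{\rm out},\rho_{\rm bal}\le\rho_*\le1$. Theorem 6 of YKT states that $\rho_{\rm out}\ge1-b/2$ on $\mathcal B_b$.

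### 2.3 The interaction range

The *profile* of $W$ is $V(m,y):=W(m+y,m-y)$. Profiles are exactly the $I$-valued Borel functions that are even in $y$ and vanish outside $\{|m-\frac12|+|y|\le\frac12\}$. For $\lambda\in\Lambda:=[\frac12,1]$, define the graphon
$$W_\lambda(u,v):=V\Big(\frac{u+v}2,\frac{u-v}{2\lambda}\Big).$$
Then $W_1=W$, and $W\in\mathcal B_b$ implies $W_\lambda\in\mathcal B_b$.

When working with $W_\lambda$, we use the coordinates $(u,v)=(m+\lambda y,m-\lambda y)$. A cell then becomes a rhombus with horizontal diagonal $1/n$ and diameter at most $2/n$, which contains a disc of radius $1/(4n)$. Put
$$\pi_\lambda(m,y):=m+\lambda y,\qquad R_\lambda g(u):=\int g(u-\lambda y,y)\,dy .$$
The degree function is a projection of the profile: $d_{W_\lambda}=2\lambda R_\lambda V$.

## 3 Main Results

### 3.1 Reduction to degrees

On outer graphs, one scalar function decides the rate.

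**Proposition 1 (Degree criterion, proof in Appendix A).** *For the outer graphs of a $\{0,1\}$-valued graphon, every model satisfies*
$$\|X_n-X\|\lesssim n^{-1}+\|d_{W_n}-d_W\|_2 .$$
*For the degree model, $\|X_n-X\|=\|d_{W_n}-d_W\|_2$.*

### 3.2 Improved convergence rates

**Theorem 2 (Rates for balanced graphs, proof in Appendix B).** *Let $W\in H^s(\mathbb R^2)$ be a graphon, with $0\le s<\frac12$, and let $0<\gamma<1$. There is a set $E\subset\Lambda$ with $\dim_HE\le\gamma$ such that, for every $\lambda\in\Lambda\setminus E$, every model and every balanced sequence for $W_\lambda$,*
$$\|X_n-X\|\lesssim n^{-s-\gamma/2}.$$
*Consequently, for almost every $\lambda$,*
$$\rho_{\rm bal}(W_\lambda)\ge\begin{cases}1/2&\text{for any graphon }W,\\ \min\{\alpha+\frac12,1\}&\text{if $W$ is $\alpha$-Hölder on }I^2,\\ (3-b)/2&\text{if }W\in\mathcal B_b.\end{cases}$$
*Moreover, for $W\in\mathcal B_b$,*
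$$\dim_H\Big\{\lambda:\rho_{\rm bal}(W_\lambda)<\frac{2-b+\gamma}2\Big\}\le\gamma.\tag{4}$$

For $0\le\gamma\le\frac13$, define
$$\Phi_b(\gamma):=\max\Big\{\frac{2-b}{2(1-\gamma)},\ \frac32-\frac b{1+\gamma}\Big\}.$$
This function increases continuously from $1-b/2$ to $\frac34(2-b)$.

**Theorem 3 (Rates for outer graphs, proof in Appendix C).** *For $W\in\mathcal B_b$ and $0<\gamma\le\frac13$,*
$$\dim_H\{\lambda:\rho_{\rm out}(W_\lambda)<\Phi_b(\gamma)\}\le\gamma .$$
*In particular, $\rho_{\rm out}(W_\lambda)\ge\frac34(2-b)$ outside a set of dimension at most $1/3$.*

**Discussion.** The exceptional sets do not depend on the model, so the model may be trained after the range is chosen. By the triangle inequality, each rate $n^{-r}$ gives the size transferability bound $\|X_{n_1}-X_{n_2}\|\lesssim n_1^{-r}+n_2^{-r}$.

### 3.3 Lower bounds

Fix $b\in[1,2)$, and put $p=2/b-1$ and $a_k=\frac14k^{-p}$. The *ring graphon* is the $\{0,1\}$-valued graphon whose profile equals $1$ exactly on the rings
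$$a_{k+1}<|(m,y)-(\tfrac12,0)|\le a_k,\qquad k\text{ odd}.$$

**Theorem 4 (Obstructions at every range, proof in Appendix D).**

1. *The ring graphon belongs to $\mathcal B_b$. For every $\lambda\in\Lambda$ and all large $n$, the degree model on $W_\lambda$ satisfies*
$$\|X-P_nX\|\gtrsim n^{-(3-b)/2},$$
*and on outer graphs it satisfies $\|X_n-X\|\gtrsim n^{-\frac34(2-b)}$.*
2. *For $0<\alpha<\frac12$, there is an $\alpha$-Hölder graphon, supported in the interior of $I^2$, with $\rho_*(W_\lambda)\le\alpha+\frac12$ for every $\lambda\in\Lambda$.*

**Theorem 5 (Large exceptional sets, proof in Appendix E).** *Let $b\in[1,2)$ and $0\le\gamma<1$.*

1. *There are $W\in\mathcal B_b$ and a nonempty set of ranges of Hausdorff dimension $\gamma$ on which*
$$\rho_*(W_\lambda)\le\max\Big\{\frac{2-b+\gamma}2,\ \frac32-\frac b{1+\gamma}\Big\}.$$
*For $\gamma=0$ the set is $\{1\}$, so that $\rho_*(W)=1-b/2$.*
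2. *If $\gamma\le\frac13$, there are $W\in\mathcal B_b$ and a nonempty set of ranges of Hausdorff dimension $\gamma$ on which $\rho_{\rm out}(W_\lambda)\le\Phi_b(\gamma)$.*

**Discussion.** Theorem 4 shows that the last column of Table 1 is optimal; for the last row, let $b\to2$. The case $\gamma=0$ of Theorem 5 shows that no sampling rule improves the exponent of YKT on all of $\mathcal B_b$.

For outer graphs, Theorems 3–5 give the full answer to the Question:
$$\sup_{W\in\mathcal B_b}\dim_H\{\lambda:\rho_{\rm out}(W_\lambda)<r\}=\begin{cases}\Phi_b^{-1}(r),&1-\frac b2<r\le\frac34(2-b),\\[2pt]1,&r>\frac34(2-b).\end{cases}$$
The dimension rises continuously from $0$ to $1/3$ and then jumps to $1$. For balanced graphs, the exponent in (4) is sharp when $\gamma\le b-1$.

## 4 Exact Exponents for the Test Graphons

An almost-everywhere statement does not cover a prescribed range. We therefore treat separately the three fractal shapes that appear in the experiments of YKT. The hexaflake and the filled Koch snowflake may have any size and position in the interior of $I^2$, with an axis of symmetry on the diagonal. The Sierpiński carpet is the standard one.

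**Theorem 6 (Exact exponents, proof in Appendix F).** *The outer graphs have the following exponents.*

| $W^+$ | $b$ | Known bound $1-b/2$ | $\rho_{\rm out}(W)$ |
|---|---|---|---|
| Block $[0,\frac12)^2$ | $1$ | $0.5$ | $1/2$ |
| Koch snowflake | $\log_34$ | $0.369$ | $2-\log_34\approx0.738$ |
| Hexaflake | $\log_37$ | $0.114$ | $2-\log_37\approx0.229$ |
| Sierpiński carpet | $\log_38$ | $0.054$ | $\frac12\log_3\frac{27}{22}\approx0.093$ |

**Discussion.** The first two rows show that the exponent is not monotone in the boundary dimension. It also depends on how evenly the boundary cells are shared among the rows of the adjacency matrix. The hexaflake and the carpet have zero area, so their slow rates are caused entirely by the outer sampling rule. These exponents are asymptotic, and they need not equal slopes measured against a finite reference graph.

## 5 Implications and Future Work

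**Computational cost.** For a boundary of dimension $\log_37$, the known rate guarantees accuracy $\varepsilon$ with about $\varepsilon^{-8.74}$ nodes. For almost every range, balanced graphs need only about $\varepsilon^{-1.63}$ nodes. On the ring graphon of that dimension, no graphs achieve a better power.

**Future directions.** The sharp form of (4) for $b-1<\gamma<1$ remains open. We have not determined logarithmic factors. Finally, as in YKT, the limit is a fixed representative of its graphon, and optimizing over its measure-preserving rearrangements is a different problem.

## Appendix A. Stability and Approximation Lemmas

The first lemma follows the Grönwall argument of YKT, but it tests the kernel error only on signals that the limit dynamics produce. For a solution of (1), let
$$\mathcal S:=\{T_W^kX_g^{(\ell,t)}:\ 0\le k<K,\ 0\le\ell<L,\ 1\le g\le F,\ 0\le t\le T\}.$$
This set is bounded in $L^\infty$.

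**Lemma 7.** *For any $n$-node graph, $\|X_n-X\|\lesssim n^{-1}+\varepsilon_n$, where $\varepsilon_n:=\sup_{f\in\mathcal S}\|(T_{W_n}-T_W)f\|_2$.*

*Proof.* Both operators are contractions on $L^2$, and
$$T_{W_n}^k-T_W^k=\sum_{j<k}T_{W_n}^{k-1-j}(T_{W_n}-T_W)T_W^j .$$
Corresponding layer inputs $Y_n$ and $Y$ therefore satisfy
$$\|T_{W_n}^kY_n-T_W^kY\|_2\le\|Y_n-Y\|_2+k\varepsilon_n.$$
By AS0, AS1 and induction over the layers, the two velocities at time $t$ differ in $L^2$ by $O(\|X_n(\cdot,t)-X(\cdot,t)\|_2+\varepsilon_n)$. The initial error is $O(1/n)$ by AS2. Grönwall's inequality finishes the proof. ∎

*Proof of Proposition 1.* For outer graphs, $W_n\ge W$ almost everywhere. Hence
$$|(T_{W_n}-T_W)f|\le\|f\|_\infty(d_{W_n}-d_W),$$
and Lemma 7 gives the upper bound. The equality follows from (2). ∎

Positivity also gives a lower bound. Suppose that the outer graph of $W_\lambda$ satisfies $W_n-W_\lambda=1$ on a set $S$ in the $(m,y)$-plane, and that $\pi_\lambda S$ lies in an interval of length $w$. By Cauchy–Schwarz,
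$$\|d_{W_n}-d_{W_\lambda}\|_2\ge\|R_\lambda\chi_S\|_2\ge|S|\,w^{-1/2}.\tag{5}$$

The next lemma is standard matrix rounding (Knuth, 1995; Doerr et al., 2006).

**Lemma 8.** *For every $W$ and $n$, some simple unweighted graph satisfies (3).*

*Proof.* Take variables $x_{ij}\in[0,1]$ for $i<j$. For each initial segment of a row or column of this triangle, require its sum to lie between the floor and the ceiling of the corresponding sum of $\overline W$. The resulting polytope contains $\overline W$.

The row segments form a laminar family, and so do the column segments. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Theorem 41.11). Hence the polytope has an integral vertex.

Extend this vertex symmetrically, with zero diagonal. An initial segment of a full row consists of a column segment of the triangle, at most one diagonal entry, and a row segment. Each contributes an error of at most $1$. ∎

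The last lemma is an inverse estimate of a classical type (DeVore and Lorentz, 1993, Chapter 12).

**Lemma 9.** *Let $f\in L^2(\mathbb R)$ vanish outside $[c,1-c]$, where $c>0$. For $0<h<c/(4n+4)$,*
$$\|f(\cdot+h)-f\|_2\le2\|f-P_nf\|_2+2\|f-P_{n+1}f\|_2 .$$

*Proof.* Only points $u\in[c/2,1-c]$ contribute. Since $u=(n+1)u-nu$, there is $N\in\{n,n+1\}$ with $\operatorname{dist}(Nu,\mathbb Z)\ge c/4$. For this $N$ we have $P_Nf(u+h)=P_Nf(u)$. The increment of $f$ at $u$ thus equals that of $f-P_Nf$, and the triangle inequality gives the claim. ∎

## Appendix B. Proof of Theorem 2

We use Frostman's lemma in the following form. A Borel set $E\subset\Lambda$ with $\dim_HE>\gamma$ carries a probability measure $\nu$ with
$$\sup_{x\in\mathbb R}\int|\lambda-x|^{-\gamma}\,d\nu(\lambda)<\infty.\tag{6}$$
Put $r=s+\gamma/2\in(0,1)$.

**Step 1: the operator preserves $H^r$.** Define
$$\mathcal K(\lambda):=\iint\langle\xi\rangle^{2r}\langle\eta\rangle^{-2r}|\widehat{W_\lambda}(\xi,\eta)|^2\,d\xi\,d\eta,$$
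and let $E$ be the Borel set where $\mathcal K=\infty$. We have
$$\widehat{T_{W_\lambda}f}(\xi)=\frac1{2\pi}\int\widehat{W_\lambda}(\xi,\eta)\hat f(-\eta)\,d\eta.$$
By Cauchy–Schwarz, $T_{W_\lambda}$ is bounded on $H^r(\mathbb R)$ for $\lambda\notin E$. It is then bounded on $H^r(I)$, by extension and restriction.

A change of variables gives $\widehat{W_\lambda}(\xi,\eta)=2\lambda\widehat V(\zeta)$, where $\zeta=(\xi+\eta,\lambda(\xi-\eta))$. Here $|\xi|\le2|\zeta|$ and $|\eta|\ge|\lambda\zeta_1-\zeta_2|/2$. Since $2r\ge\gamma$,
$$\mathcal K(\lambda)\lesssim\int\langle\zeta\rangle^{2r}\langle\lambda\zeta_1-\zeta_2\rangle^{-\gamma}|\widehat V(\zeta)|^2\,d\zeta .$$
If $\nu$ satisfies (6), then
$$\int\langle\lambda\zeta_1-\zeta_2\rangle^{-\gamma}\,d\nu(\lambda)\lesssim\langle\zeta\rangle^{-\gamma}.$$
Indeed, if $|\zeta_2|\ge2|\zeta_1|$, then $|\lambda\zeta_1-\zeta_2|\gtrsim|\zeta|$. Otherwise $|\zeta_1|\gtrsim|\zeta|$, and (6) bounds the integral by $\min\{1,C|\zeta_1|^{-\gamma}\}$.

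It follows that $\int\mathcal K\,d\nu\lesssim\|V\|_{H^s}^2<\infty$. No such $\nu$ is carried by $E$, so $\dim_HE\le\gamma$.

**Step 2: the trajectory stays in $H^r$.** Fix $\lambda\notin E$, and write $W$ for $W_\lambda$ in this step and the next. AS1 gives $\|\sigma(f)\|_{H^r}\le\operatorname{Lip}(\sigma)\|f\|_{H^r}$. By Step 1, the vector field of (1) therefore multiplies $H^r$ norms by at most a constant $c$, uniformly in $t$.

By Minkowski's inequality and induction, all Picard iterates starting from $Z$ have $H^r$ norm at most $e^{ct}\|Z\|_{H^r}$ at time $t$. The vector field is globally Lipschitz on $L^2$, so the iterates converge to $X$ in $C([0,T];L^2)$. Fatou's lemma gives the same bound for $X$. Hence $\mathcal S$ and $T_W\mathcal S$ are bounded in $H^r(I)$.

**Step 3: consistency.** Let $f_j$ be the mean of $f$ on $I_j$. Then
$$\|f-P_nf\|_2^2=\frac n2\sum_j\iint_{I_j^2}|f(u)-f(v)|^2\le n^{-2r}[f]_r^2.\tag{7}$$
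By Cauchy–Schwarz and Jensen's inequality,
$$\Big(\frac1n\sum_{j<n}|f_{j+1}-f_j|\Big)^2\le n\sum_{j<n}\iint_{I_j\times I_{j+1}}|f(u)-f(v)|^2\le8n^{-2r}[f]_r^2.\tag{8}$$
For $f\in\mathcal S$, decompose
$$(T_{W_n}-T_W)f=(T_{W_n}-P_nT_WP_n)f+P_nT_W(P_nf-f)+(P_nT_Wf-T_Wf).$$
The last two terms are $O(n^{-r})$ in $L^2$, by (7) and Step 2. On $I_i$, the first term equals $\frac1n\sum_j(A_{ij}-\overline W_{ij})f_j$. Summation by parts, (3) and (8) bound its absolute value by
$$\frac3n\Big(|f_n|+\sum_{j<n}|f_{j+1}-f_j|\Big)\lesssim n^{-r}.$$
Lemma 7 now gives $\|X_n-X\|\lesssim n^{-r}$.

**Step 4: the three classes.** Every graphon lies in $H^0$.

An $\alpha$-Hölder graphon, extended by zero, satisfies $\|W(\cdot+h)-W\|_2^2\lesssim|h|^{2\alpha}+|h|$. It therefore lies in $H^s$ for all $s<\min\{\alpha,\frac12\}$.

For $W\in\mathcal B_b$, the same squared norm is at most $|(\partial W^+)^{|h|}|\le|h|^{2-b-o(1)}$. Thus $W\in H^s$ for all $s<1-b/2$.

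Letting $s$ increase to its endpoint along a sequence proves (4), because Hausdorff dimension is countably stable. Letting also $\gamma\uparrow1$ along a sequence proves the almost-everywhere statements. ∎

## Appendix C. Proof of Theorem 3

Let $\Gamma$ be the boundary of $\{V=1\}$, and fix $b'\in(b,2)$. For dyadic numbers $\delta\le\tau\le1$, put
$$\Omega=\Gamma^{3\delta},\qquad U_\lambda=\{u:R_\lambda\chi_\Omega(u)>\tau\}.$$
Define $w$ by $\tau^{1+\gamma}w^{1-\gamma}=\delta^{2-b'}$, and let $B=B(\delta,\tau)=\{\lambda:|U_\lambda|>w\}$.

**Step 1: few ranges have large level sets.** This step is a version of Oberlin's argument. For $\lambda\in B$, define
$$g_\lambda(z):=\frac{\chi_\Omega(z)}{|U_\lambda|\,R_\lambda\chi_\Omega(\pi_\lambda z)}\quad\text{if }\pi_\lambda z\in U_\lambda,$$
and $g_\lambda(z):=0$ otherwise. Then $\int g_\lambda=1$ and $g_\lambda\le1/(\tau|U_\lambda|)$.

The map $(\pi_\lambda,\pi_{\lambda'})$ has Jacobian $|\lambda-\lambda'|$. So the set where both $g_\lambda$ and $g_{\lambda'}$ are nonzero has area at most $|U_\lambda||U_{\lambda'}|/|\lambda-\lambda'|$. Consequently,
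$$\int g_\lambda g_{\lambda'}\le\min\Big\{\frac1{\tau w},\frac1{\tau^2|\lambda-\lambda'|}\Big\}\le\frac{|\lambda-\lambda'|^{-\gamma}}{\tau^{1+\gamma}w^{1-\gamma}}=\delta^{b'-2}|\lambda-\lambda'|^{-\gamma}.$$

Let $\nu$ satisfy (6). The function $\int_Bg_\lambda\,d\nu(\lambda)$ vanishes outside $\Omega$ and has integral $\nu(B)$. Cauchy–Schwarz gives $\nu(B)^2\lesssim|\Omega|\,\delta^{b'-2}\,\nu(B)$, and hence
$$\nu(B)\le\delta^{b'-b-o(1)}.$$
This is summable over all dyadic pairs $(\delta,\tau)$. Let $E_{b'}$ be the Borel set of ranges that lie in infinitely many of the sets $B(\delta,\tau)$. By Borel–Cantelli it is null for every such $\nu$, so $\dim_HE_{b'}\le\gamma$.

**Step 2: the degree error.** Fix $\lambda\notin E_{b'}$. For large $n$, choose a dyadic $\delta\in[1/n,2/n)$. Then
$$\tau^{1+\gamma}|U_\lambda|^{1-\gamma}\le\delta^{2-b'}\quad\text{for all dyadic }\tau\in[\delta,1].\tag{9}$$
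A cell on which $W_n$ and $W_\lambda$ differ must meet $\Gamma$. Hence $0\le d_{W_n}-d_{W_\lambda}\le2g$, where $g:=R_\lambda\chi_{\Gamma^{2\delta}}\le2$.

If $\{g>\tau\}$ is nonempty, then $U_\lambda$ contains its $\delta$-neighborhood. Therefore
$$\|g\|_2^2\lesssim\delta^2+\sum_\tau\tau^2|U_\lambda|,$$
where the sum runs over the dyadic $\tau\in[\delta,1]$ for which $|U_\lambda|\ge\delta$. Since $\gamma\le\frac13$, inequality (9) bounds each term in two ways:
$$\tau^2|U_\lambda|\le\big(\tau^{1+\gamma}|U_\lambda|^{1-\gamma}\big)^{\frac1{1-\gamma}}\le\delta^{\frac{2-b'}{1-\gamma}},$$
$$\tau^2|U_\lambda|=\big(\tau^{1+\gamma}|U_\lambda|^{1-\gamma}\big)^{\frac2{1+\gamma}}|U_\lambda|^{\frac{3\gamma-1}{1+\gamma}}\le\delta^{3-\frac{2b'}{1+\gamma}}.$$
There are $O(\log n)$ terms, so Proposition 1 gives $\rho_{\rm out}(W_\lambda)\ge\Phi_{b'}(\gamma)$. Finally, let $b'\downarrow b$ along a sequence and discard the union of the sets $E_{b'}$. ∎

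## Appendix D. Proof of Theorem 4

We write $|z|$ for the distance from $z$ to $(\frac12,0)$. Note that $1+p=2/b$, so $a_k-a_{k+1}\asymp k^{-2/b}$. The differences $a_k^2-a_{k+1}^2\asymp a_k^2/k$ decrease in $k$, by convexity.

**Boundary dimension.** Let $N=\lceil\delta^{-b/2}\rceil$. The $\delta$-neighborhood of the boundary circles has area
$$\lesssim a_N^2+\delta\sum_{k\le N}a_k\lesssim\delta^{2-b}\log(1/\delta).$$
Thus $W\in\mathcal B_b$.

**Arbitrary graphs.** By rotational symmetry, $d_{W_\lambda}(u)=\frac{2\lambda}\kappa\,\psi\big(\frac{u-1/2}\kappa\big)$, where $\kappa=\sqrt{1+\lambda^2}$ and
$$\psi(x)=2\sum_{j\ge1}(-1)^{j+1}\sqrt{(a_j^2-x^2)_+}.$$
Let $k\ge2$ and $a_{k+1}<x<a_k$. Then
$$\psi'(x)=-2x\sum_{j\le k}(-1)^{j+1}(a_j^2-x^2)^{-1/2}.$$
The terms alternate in sign and increase in size. So the absolute value of the sum is at least the difference between the sizes of its last two terms. Also $a_{k-1}^2-a_k^2\ge a_k^2-x^2$, which gives $a_{k-1}^2-x^2\ge2(a_k^2-x^2)$. Hence $\psi'$ has constant sign on $(a_{k+1},a_k)$, and
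$$|\psi'(x)|\ge2(1-2^{-1/2})\,a_{k+1}(a_k^2-a_{k+1}^2)^{-1/2}\gtrsim\sqrt k.$$

If a monotone function satisfies $|f'|\ge M$ on $I_i$, then $\int_{I_i}|f-P_nf|^2\ge M^2/(12n^3)$. For $2\le k\le cn^{b/2}$, with $c$ small, the interval $\frac12+\kappa(a_{k+1},a_k)$ contains $\gtrsim nk^{-1-p}$ of the intervals $I_i$. Therefore
$$\|d_{W_\lambda}-P_nd_{W_\lambda}\|_2^2\gtrsim n^{-2}\sum_{2\le k\le cn^{b/2}}k^{-p}\gtrsim n^{-2+(1-p)b/2}=n^{b-3}.$$
By (2), this is the first bound.

**Outer graphs.** Choose an even $N\asymp n^{b/2}$ such that $a_k-a_{k+1}<1/(4n)$ for all $k\ge N$. On any cell, $|z|$ ranges over an interval of length at least $1/(4n)$. So every cell that meets the disc $|z|\le a_N$ meets an odd ring, and $W_n=1$ on this disc.

The ring areas decrease, so the even rings fill at least half of the disc. On them $W_\lambda=0$. Now (5) gives
$$\|d_{W_n}-d_{W_\lambda}\|_2\gtrsim a_N^{3/2}\asymp n^{-\frac34(2-b)}.$$

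**Hölder graphons.** For each $k\ge4$, divide the annulus $\frac1{k+1}\le|z|\le\frac1k$ into $2^k$ rings of equal width $w_k$. Let $\Sigma$ consist of their boundary circles and the region $|z|\ge\frac14$. The profile $V=\operatorname{dist}(\cdot,\Sigma)^\alpha$ is radial and $\alpha$-Hölder.

A fixed fraction of the points of the $k$th annulus are at distance at least $w_k/4$ from $\Sigma$. Within distance $w_k$ of each such point lies a set of area $\gtrsim w_k^2$ on which $\operatorname{dist}(\cdot,\Sigma)\le w_k/8$. Hence, for every $k$,
$$\iint\frac{|V(z)-V(z')|^2}{|z-z'|^{2+2s}}\,dz\,dz'\gtrsim k^{-3}w_k^{2\alpha-2s},$$
where $|z-z'|$ is the usual distance. So $V\notin H^s$ for any $s>\alpha$.

We have $\widehat{d_{W_\lambda}}(\xi)=2\lambda\widehat V(\xi,\lambda\xi)$, and $|\widehat V|$ is radial. Polar coordinates give
$$\int|\xi|^{2s+1}|\widehat{d_{W_\lambda}}(\xi)|^2\,d\xi\asymp\int|\zeta|^{2s}|\widehat V(\zeta)|^2\,d\zeta .$$
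Thus $d_{W_\lambda}\notin H^r(\mathbb R)$ for any $r>\alpha+\frac12$. This function is supported in the interior of $I$, so Lemma 9 and (2) give $\rho_*(W_\lambda)\le\alpha+\frac12$. ∎

## Appendix E. Proof of Theorem 5

At each dyadic scale we build a fan of finely striped bands, whose directions approximate a Cantor set of ranges.

If $\gamma=0$, let $E=\{1\}$. Otherwise, let $E\subset\Lambda$ be a self-similar Cantor set with two pieces of ratio $2^{-1/\gamma}$. Let $\nu$ be the natural probability measure on $E$. For $\phi\le1$, every $\phi$-separated subset of $E$ has $O(\phi^{-\gamma})$ points. Every subset of $E$ of positive $\nu$-measure has dimension $\gamma$.

**Step 1: construction.** At stage $k\ge k_0$, put $\delta=2^{-k}$. Choose a height $\tau$, a width $w$ and an angular resolution $\phi$ from one row of the following table, using the same row at every stage.

| Case | Condition | $\tau$ | $w$ | $\phi$ |
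|---|---|---|---|---|
| A | $\gamma\le b-1$ | $1/(2k^2)$ | $100\,\delta^{(2-b)/(1-\gamma)}$ | $w$ |
| B | $\gamma\le b-1$ | $1/(2k^2)$ | $100\,\delta^{2-b+\gamma}$ | $\delta$ |
| C | $\gamma>b-1$ | $\delta^{1-b/(1+\gamma)}$ | $100\,\delta$ | $\delta/(10\tau)$ |

Let $\lambda_1<\dots<\lambda_J$ be a maximal $\phi$-separated subset of $E$. For $k_0$ large, all three cases satisfy
$$100\,\delta\le w,\qquad Jw\le\tau\le\frac1{2k^2},\qquad J\tau w\lesssim\delta^{2-b}.\tag{10}$$
Put $y'=y-1/k$ and $x_j=m+\lambda_jy'-\frac12+jw$. Define the *band* $B_j$ and its *grating* $G_j$ by
$$B_j=\{0\le y'\le\tau,\ 0\le x_j<w\},\qquad G_j=B_j\cap\{\lfloor x_j/\delta\rfloor\text{ is even}\}.$$

At each height, $B_{j+1}$ lies to the left of $B_j$. All bands of stage $k$ lie in the rectangle $[\frac12-2\tau,\frac12]\times[\frac1k,\frac1k+\tau]$. So the bands of all stages are pairwise disjoint.

The profile $V$ will be the indicator of a union of gratings and their reflections in $y=0$.

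**Step 2: every such union gives $W\in\mathcal B_b$.** The boundary is contained in the union of the boundaries of the gratings, their reflections and the point $(\frac12,0)$. We bound the area of its $\Delta$-neighborhood by splitting the stages into three groups.

*Stages with $\tau<\Delta$.* These lie within $2\Delta$ of the line $m=\frac12$. Together they contribute $O(\Delta)$.

*Stages with $\delta>\Delta$.* There are $O(\log(1/\Delta))$ of these. Each has $O(Jw/\delta)$ stripes of perimeter $O(\tau)$. By (10), each stage contributes $O(\Delta\delta^{1-b})=O(\Delta^{2-b})$.

*Stages with $\delta\le\Delta\le\tau$.* Cover $E$ by $O((\tau/\Delta)^\gamma)$ disjoint intervals of length $\Delta/\tau$. If one interval contains $N$ of the $\lambda_j$, the corresponding bands lie in a parallelogram of height $\tau$ and width $Nw+\Delta$. So the stage contributes
$$O\big(J\tau w+\tau^{1+\gamma}\Delta^{1-\gamma}\big).$$
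By (10), the first terms sum to $O(\Delta^{2-b})$. The second terms do too. In Cases A and B, this is because $\Delta^{1-\gamma}\le\Delta^{2-b}$ and the heights are summable. In Case C, it is because $\tau^{1+\gamma}=\delta^{1+\gamma-b}$ sums geometrically to $O(\Delta^{1+\gamma-b})$.

The total area is $O(\Delta^{2-b}\log(1/\Delta))$, as required.

For the remaining steps, fix $\lambda\in E$ and a stage $k$. Put $n=2^{k-2}$, so that $1/n=4\delta$, and choose $j$ with $|\lambda-\lambda_j|\le\phi$. For a constant $u_0$,
$$\pi_\lambda=u_0+x_j+(\lambda-\lambda_j)y'.\tag{11}$$

**Step 3: Case A.** Use all the gratings. Let $S$ be the part of $B_j\setminus G_j$ where $w/4\le x_j\le3w/4$ and $\tau/4\le y'\le3\tau/4$. Then $|S|\gtrsim\tau w$, and $V=0$ on $S$.

A cell that meets $S$ has diameter at most $8\delta$, so it lies in $B_j$. Its horizontal diagonal has length $4\delta$, so it meets $G_j$. Thus $W_n-W_\lambda=1$ on $S$.

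By (11), $\pi_\lambda S$ lies in an interval of length $2w$. Now (5) gives
$$\|d_{W_n}-d_{W_\lambda}\|_2\gtrsim\tau\sqrt w=n^{-\frac{2-b}{2(1-\gamma)}-o(1)}.$$
This holds at every stage, so $\rho_{\rm out}(W_\lambda)\le\frac{2-b}{2(1-\gamma)}$ for all $\lambda\in E$.

**Step 4: Cases B and C.** Include each grating, together with its reflection, independently with probability $1/2$. Including $G_j$ adds $2\lambda f$ to the degree function, where $f$ is the image under $R_\lambda$ of the indicator of $G_j$ and its reflection. The reflection projects into $u<\frac12$, while $B_j$ projects into $u>\frac12$. So the reflection contributes nothing on $[u_0,u_0+w)$.

In these two cases $\phi\tau\le\delta/10$. Let $q$ be an integer with $0\le q\le w/\delta-1$. By (11), on the interval $u_0+\delta[q+0.2,\,q+0.8]$ we have $f=\tau$ if $q$ is even and $f=0$ if $q$ is odd.

There are $\gtrsim w/\delta$ intervals $I_i$ inside $[u_0,u_0+w)$, and each contains one such interval of each parity. Hence
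$$\|f-P_nf\|_2\ge c\,\tau\sqrt w$$
for an absolute constant $c>0$. Whatever the other choices are, the triangle inequality shows that at least one of the two choices for $G_j$ gives
$$\|d_{W_\lambda}-P_nd_{W_\lambda}\|_2\ge\tfrac c2\,\tau\sqrt w.\tag{12}$$

So, for each $\lambda\in E$, inequality (12) holds at each stage with probability at least $1/2$. By the reverse Fatou lemma, it holds at infinitely many stages with probability at least $1/2$. By Fubini's theorem, some realization satisfies (12) infinitely often for all $\lambda$ in a set of $\nu$-measure at least $1/2$. This set is nonempty and has dimension $\gamma$.

In Case B, $\tau\sqrt w=n^{-(2-b+\gamma)/2-o(1)}$. In Case C, $\tau\sqrt w\asymp n^{-(3/2-b/(1+\gamma))}$. Together with (2), this proves part 1.

Part 2 follows from Case A when $\gamma\le b-1$. When $\gamma>b-1$, it follows from Case C and $\rho_{\rm out}\le\rho_*$. ∎

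## Appendix F. Proof of Theorem 6

**The block.** For odd $n$, the degree function jumps by $1/2$ at the midpoint of some $I_i$. So $\rho_*\le1/2$, and the bound of YKT gives $\rho_{\rm out}=1/2$.

**A projection estimate.** Let $\mu$ be a probability measure on a compact set $\mathcal C$ in the $(u,v)$-plane. Suppose that balls of radius $\delta\le1$ centered on $\mathcal C$ have mass $\gtrsim\delta^a$. Let $\mu'$ be the $u$-marginal of $\mu$, and let $M(\delta)$ be the sum of the squared $\mu'$-masses of the $\delta$-mesh intervals.

We have $\chi_{\mathcal C^{2\delta}}(z)\lesssim\delta^{-a}\mu(B(z,3\delta))$. Integrating along the row at $u$ gives $O(\delta^{1-a}\mu'([u-3\delta,u+3\delta]))$. Therefore
$$\Big\|\int\chi_{\mathcal C^{2\delta}}(\cdot,v)\,dv\Big\|_2^2\lesssim\delta^{3-2a}M(\delta).\tag{13}$$
If finitely many translates of $\mathcal C$ cover $\partial W^+$, the same bound holds for $\|d_{W_n}-d_W\|_2^2$ whenever $\delta\ge1/n$.

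**The carpet.** Use the natural measure, with $a=\log_38$. Its marginal gives the three ternary digits the weights $\frac38,\frac28,\frac38$. So $M(3^{-k})=(22/64)^k$, and (13) gives
$$\|d_{W_n}-d_W\|_2^2\lesssim(22/27)^k\qquad\text{for }n\ge3^k.$$

Conversely, let $n=3^k$. Each square retained at level $k$ gives a cell that meets the carpet. The numbers of these squares in the rows have sum of squares $(3^2+2^2+3^2)^k=22^k$. Since $d_W=0$ almost everywhere, $\|d_{W_n}-d_W\|_2^2\ge(22/27)^k$. Proposition 1 gives the exponent.

**Snowflake and hexaflake: $\rho_{\rm out}\ge2-b$.** We use the following special case of Shmerkin (2019, Theorem 6.2).

> Let $\mu'$ be the law of $\sum_{i\ge1}e_iQ^{-i}$, where $Q>1$ and the $e_i$ are independent and uniform on a set of $N\ge Q$ real numbers. Suppose that, for some $c>0$ and every $k$, the $N^k$ sums $\sum_{i\le k}e_iQ^{-i}$ are $c^k$-separated. Then $M(\delta)=\delta^{1-o(1)}$.

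We also follow that paper in enlarging an invariant set to a self-similar one.

Let $\omega=e^{i\pi/3}$. Up to a similarity, the hexaflake is the attractor of the maps $z\mapsto(z+2e)/3$, with $e\in\{0,1,\omega,\dots,\omega^5\}$. In this case, let $S$ be the union of its translates by the lattice $\mathbb Z[\omega]$. For the snowflake, let $S$ be the union of all lattice translates of the six rotations, by powers of $\omega$, of the Koch curve from $0$ to $1$.

In both cases $S$ contains a similar copy of $\partial W^+$, is locally of box-counting dimension $b$, and satisfies $3S\subset S$. In the coordinates $z=x_1+x_2\omega$, it is $\mathbb Z^2$-periodic.

The symmetry axes of both shapes make angles with the real axis that are multiples of $\pi/6$. One of them is the diagonal of $I^2$. So the angle $\theta$ of the $u$-axis is an odd multiple of $\pi/12$, and $\tan\theta\in\{\pm1,\pm(2\pm\sqrt3)\}$. Up to an affine change of variable,
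$$u=x_1+\beta x_2,\qquad\beta=\tfrac12(1+\sqrt3\tan\theta).$$
In every case $\beta$ is a quadratic irrational.

Let $Q$ be a large power of $3$, and put
$$\mathcal D=\{\lfloor Qx\rfloor:x\in S\cap[0,1)^2\},\qquad\mathcal C=\Big\{\sum_{i\ge1}e_iQ^{-i}:e_i\in\mathcal D\Big\}.$$
Invariance under $x\mapsto Qx\bmod1$ gives $S\cap[0,1)^2\subset\mathcal C$. So finitely many translates of $\mathcal C$ cover the boundary. The dimension of $\mathcal C$ is $a=\log_Q|\mathcal D|$. It satisfies $a\ge b>1$, and $a\to b$ as $Q\to\infty$. The uniform self-similar measure on $\mathcal C$ satisfies the mass condition of (13).

The projections of two distinct digit strings of length $k$ differ by $Q^{-k}|j_1+\beta j_2|$, for a nonzero integer vector with $|j_1|,|j_2|\le Q^k$. By Liouville's inequality, this is $\gtrsim Q^{-2k}$. Shmerkin's theorem therefore applies, and (13) gives
$$\|d_{W_n}-d_W\|_2\le n^{-(2-a)+o(1)}.$$
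Apply Proposition 1 and let $Q\to\infty$.

**Snowflake and hexaflake: $\rho_{\rm out}\le2-b$.** Since $W_n-W$ takes only the values $0$ and $1$,
$$\|W_n-W\|_{L^2(I^2)}^2=\iint(W_n-W)\le\|d_{W_n}-d_W\|_2.\tag{14}$$
The hexaflake has zero area and meets $n^{b-o(1)}$ cells. So the left side of (14) is $n^{b-2-o(1)}$, which proves the claim in this case.

For the snowflake, suppose that $\rho_{\rm out}>r>2-b$. Then (14) gives $\|W_n-W\|_2^2\lesssim n^{-r}$. Each row and column of $W_n$ is a step function, and $P_n$ gives the best approximation by such functions. Applying Lemma 9 to the rows and columns of $W$ and integrating, we obtain $\|W(\cdot+h)-W\|_2^2\lesssim|h|^r$. Consequently,
$$\int_{W^+}\int_{\mathbb R^2\setminus W^+}\frac{dz\,dz'}{|z-z'|^{2+s}}<\infty\qquad\text{for }s=2-b.$$
For the Koch snowflake, this integral is infinite for every $s\in[2-\log_34,1)$ (Lombardini, 2019, Theorem 1.1). This contradiction completes the proof. ∎
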